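# On Lipschitz submersions and the stability of complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study underdetermined nonsmooth systems whose generalized Jacobians are surjective. Consider a mapping with finite dimensional range, composed of strictly differentiable mappings and a piecewise affine one. If all Jacobians produced by the chain rule are surjective, we prove that a bi-Lipschitz change of variables turns it locally into a linear projection. For complementarity constraints it follows that the absence of nonzero abnormal C-multipliers is equivalent to Lipschitz triviality of the constraint mapping. For compact feasible sets in $\mathbb R^n$ with $C^1$ data it is also equivalent to topological stability. An example shows that this condition does not imply the strong Mangasarian–Fromovitz condition of Jongen, Rückmann and Shikhman. For general Lipschitz mappings $\mathbb R^n\to\mathbb R^m$ with surjective generalized Jacobians, the submersion theorem fails whenever $n>m\ge2$. For $n>m\ge3$ there need not even be a local Lipschitz right inverse.

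**Key words.** Generalized Jacobian, implicit function, metric regularity, complementarity constraints, topological stability

**AMS subject classification.** 49J52, 26B10, 90C31, 90C33

## 1 Introduction

This paper is concerned with the solution sets of constraint systems

$$y\in M(x):=F(x)+S(x) \tag{1}$$

for small $y$, where $F$ is smooth and the graph of $S$ is a finite union of convex polyhedra. For a smooth equation in finite dimensions, surjectivity of the derivative gives more than an error bound. It gives coordinates in which the solution sets are parallel affine spaces. We ask when a nonsmooth system has such coordinates.

**Definition 1.** Let $X$ be a Banach space.

1. A mapping $\varphi:X\to\mathbb R^m$ is a *Lipschitz submersion* at $\bar x$ if there are an open neighborhood $U$ of $\bar x$, a Banach space $W$ and $\chi:U\to W$ such that $(\varphi,\chi)$ is a bi-Lipschitz mapping of $U$ onto an open subset of $\mathbb R^m\times W$. We call $(\varphi,\chi)$ a *chart*.
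2. A multifunction $M:X\rightrightarrows\mathbb R^N$ is *Lipschitz trivial* at $(\bar x,0)\in\operatorname{gph}M$ if there are an open ball $V$ around $0\in\mathbb R^N$, a convex subset $Z$ of a Banach space, and a bi-Lipschitz mapping $\Theta$ of $V\times Z$ onto a relatively open neighborhood of $(\bar x,0)$ in $\operatorname{gph}M$, such that the second component of $\Theta(y,z)$ is $y$.

A Lipschitz trivial multifunction is metrically regular. Its inverse has a Lipschitz selection through every nearby point of the graph, and all nearby solution sets have the same local shape. Our main application is the following.

**Example 1** (Complementarity constraints). Let $\mathcal Q:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}$. The system $h(x)=0$, $g(x)\ge0$, $(G_i(x),H_i(x))\in\mathcal Q$, $i=1,\dots,q$, has the constraint mapping

$$M(x)=F(x)-D,\qquad F=\big(h,g,(G_i,H_i)_{i=1}^q\big),\qquad D=\{0\}^l\times\mathbb R^r_+\times\mathcal Q^q\subset\mathbb R^N. \tag{2}$$

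For $v\in D$ let $\Lambda(v)$ consist of all $\lambda=(\lambda^h,\lambda^g,(\mu_i,\nu_i)_{i=1}^q)\in\mathbb R^N$ with

$$\lambda^g\ge0,\qquad \mu_i\nu_i\ge0\ \ \forall i,\qquad \lambda_k=0\text{ whenever }v_k\ne0.$$

These are the sign rules of C-stationarity. The Mangasarian–Fromovitz condition at a feasible point $\bar x$ is

$$\nabla F(\bar x)^*\lambda=0,\quad\lambda\in\Lambda(F(\bar x))\quad\Longrightarrow\quad\lambda=0. \tag{MFC}$$

Gfrerer [6, Theorem 5] characterized metric regularity of (1) in arbitrary Banach spaces. For (2), his criterion is (MFC) with $\Lambda(F(\bar x))$ replaced by the smaller cone $-N(F(\bar x);D)$, where $N$ is the limiting normal cone. Metric regularity does not determine the shape of the solution sets.

**Example 2.** Consider $x_1+x_2-x_3-x_4=0$ with $(x_1,x_2),(x_3,x_4)\in\mathcal Q$. At the origin, the elements of $\ker\nabla F(0)^*$ have pair components $(-\tau,-\tau)$ and $(\tau,\tau)$. They are limiting normals only for $\tau=0$, so the system is metrically regular. Its feasible set consists of four rays with a common end point and is not a manifold.

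The classical tool for obtaining coordinates is Clarke's inverse function theorem [4]. Let $\varphi:\mathbb R^n\to\mathbb R^m$ be Lipschitz and assume that

$$\text{every matrix in the generalized Jacobian }\partial\varphi(\bar x)\text{ is surjective.} \tag{3}$$

Clarke's theorem gives a chart if all these matrices are invertible on one common $m$-dimensional subspace. Such a subspace exists for $m=n$ and for $m=1$, but not in general [2, 8]. Under (3) alone, Pourciau [12] proved openness, and Arutyunov, Izmailov and Zhukovskiy [1] constructed a continuous right inverse. To our knowledge it has remained open whether (3) gives a chart, or at least a Lipschitz right inverse.

The same difficulty arises for complementarity constraints. In nonlinear programming, a compact feasible set is topologically stable exactly when the Mangasarian–Fromovitz constraint qualification holds throughout it [7]. Jongen, Rückmann and Shikhman [9] introduced (MFC) for $l=r=0$. They proved local stability under a strong version (SMFC), which requires a common subspace as above. They showed that the two conditions agree in several special cases and left the general case open; see also [14]. For variational inequalities over polyhedra without control variables, metric regularity already implies local uniqueness [5].

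We settle these questions as follows.

- The submersion theorem holds for compositions of smooth and piecewise affine mappings with surjective chain rule Jacobians. No common subspace is needed (Theorems 1 and 2).
- (MFC) characterizes Lipschitz triviality of (2). It also characterizes topological stability of compact feasible sets in $\mathbb R^n$ with $C^1$ data (Theorems 3 and 4). It does not imply (SMFC) (Proposition 1).
- For general Lipschitz mappings, (3) guarantees a chart only if $m=1$ or $m=n$. For $n>m\ge3$ it does not guarantee a Lipschitz right inverse (Theorem 5). We do not decide the right inverse question for $n>m=2$.

Section 2 shows how small perturbations can be absorbed into changes of variables. Section 3 proves the submersion theorem, Section 4 treats complementarity constraints, and Section 5 contains the counterexamples for Lipschitz mappings.

We write $\operatorname{Lip}e$ for the Lipschitz constant of $e$ and $\mathcal H^k$ for Hausdorff measure. A continuous mapping is *piecewise affine* (*piecewise linear*) if finitely many convex polyhedra (polyhedral cones) cover the space and the mapping is affine (linear) on each. For such a mapping $P$, the set $\partial P(x)$ is the convex hull of its derivatives on the full dimensional pieces containing $x$.

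## 2 Perturbations of Lipschitz submersions

The contraction principle gives the following standard fact. If $\Psi$ is a chart and $\operatorname{Lip}e\cdot\operatorname{Lip}\Psi^{-1}<1$, then $\Psi+(e,0)$ is again bi-Lipschitz with open image. Hence a Lipschitz submersion at $\bar x$ remains one after adding a mapping whose Lipschitz constant is arbitrarily small near $\bar x$.

We need a version that involves several charts. Splitting a perturbation by a partition of unity is a familiar device in topology, cf. [15]. In the Lipschitz setting it is elementary.

**Lemma 1.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$, let $O\subset\mathbb R^n$ be open, $K\subset O$ compact, and $\Sigma\subset\mathbb R^n$, possibly empty. Assume that every point of $O$ has a chart $(\Phi,\chi)$ in whose domain membership in $\Sigma$ depends only on $\chi$. Then there are $\varepsilon,\gamma>0$ with the following property. For every $e:\mathbb R^n\to\mathbb R^m$ that vanishes outside $K$ and has $\operatorname{Lip}e\le\varepsilon$, there is a homeomorphism $T$ of $\mathbb R^n$, equal to the identity outside a compact subset of $O$, such that*

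$$\Phi+e=\Phi\circ T,\quad T(\Sigma)=\Sigma,\quad \operatorname{Lip}T,\ \operatorname{Lip}T^{-1}\le\gamma,\quad \sup_x\|T(x)-x\|\le\gamma\operatorname{Lip}e.$$

*Proof.* Assume first that $K$ lies in the domain $U\subset O$ of one chart $\Psi$. Let $\kappa\ge1$ bound the Lipschitz constants of $\Psi$ and $\Psi^{-1}$. Extend $\tilde e:=(e\circ\Psi^{-1},0)$ by zero outside $\Psi(U)$. It vanishes outside the compact set $\Psi(K)$, so it is locally, and therefore globally, Lipschitz with constant $\kappa\varepsilon$.

If $\kappa\varepsilon\le\frac12$, then $\mathrm{id}+\tilde e$ is a homeomorphism of the whole space, and both it and its inverse are $2$-Lipschitz. It fixes the complement of $\Psi(K)$ and hence maps $\Psi(K)$ onto itself. Put $T:=\Psi^{-1}\circ(\mathrm{id}+\tilde e)\circ\Psi$ on $U$ and $T:=\mathrm{id}$ elsewhere. Then $\Phi\circ T=\Phi+e$, and $\chi\circ T=\chi$ on $U$. Both $T$ and $T^{-1}$ are locally, hence globally, $2\kappa^2$-Lipschitz. Finally, $\|T(x)-x\|\le\kappa\|e(x)\|\le\kappa\operatorname{diam}(K)\operatorname{Lip}e$.

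In general, choose Lipschitz functions $\rho_1,\dots,\rho_s$ with sum $1$ on $K$ and compact sets $K_j$ with $\operatorname{supp}\rho_j\subset\operatorname{int}K_j$, each $K_j$ lying in a chart domain inside $O$. The mappings $e_j:=\rho_je$ have Lipschitz constants $O(\operatorname{Lip}e)$. Suppose that $T$ has been constructed for $e_1+\dots+e_{j-1}$. For small $\varepsilon$ the mapping $e_j\circ T^{-1}$ vanishes outside $K_j$ and has Lipschitz constant $O(\operatorname{Lip}e)$. The first part gives $T_j$ with $\Phi\circ T_j=\Phi+e_j\circ T^{-1}$. Thus

$$\Phi\circ T_j\circ T=\Phi+e_1+\dots+e_j.$$

The number of steps is fixed, so the resulting constants do not depend on $e$. □

For homogeneous mappings no chart is needed at the origin.

**Lemma 2.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$ be positively homogeneous and a Lipschitz submersion at every $x\ne0$. Then there is $\varepsilon>0$ such that for every $e$ with $e(0)=0$ and $\operatorname{Lip}e\le\varepsilon$ we have $\Phi+e=\Phi\circ T$, where $T$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ fixing $0$.*

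*Proof.* Write $K[a,b]:=\{x\mid a\le\|x\|\le b\}$, and call the sets $16^kK$, $k\in\mathbb Z$, the dilates of $K$.

Suppose first that $e$ vanishes outside the dilates of $K[a,b]$, where $0<a<b<16a$. Choose an open annulus $O\supset K[a,b]$ with pairwise disjoint dilates. For each $k$, restrict $16^{-k}e(16^kx)$ to $O$ and extend it by zero. This mapping has Lipschitz constant at most $\operatorname{Lip}e$. Lemma 1 with $\Sigma=\emptyset$ gives homeomorphisms $T_k$, with $\gamma$ independent of $k$. Put $T(x):=16^kT_k(16^{-k}x)$ on $16^kO$ and $T(x):=x$ elsewhere. By homogeneity, $\Phi\circ T=\Phi+e$. The mappings $T$ and $T^{-1}$ are continuous at $0$ and locally $\gamma$-Lipschitz elsewhere, so they are $\gamma$-Lipschitz. Moreover, $\|T(x)-x\|=O(\operatorname{Lip}e)\|x\|$.

For general $e$, let $\rho$ be a Lipschitz function of $\log\|x\|$ with $\rho(16x)=\rho(x)$, $\rho=1$ on $K[2,4]$ and $\rho=0$ on $K[8,16]$. Since $\|e(x)\|\le\varepsilon\|x\|$, the mappings $e_1:=\rho e$ and $e_2:=(1-\rho)e$ have Lipschitz constants $O(\varepsilon)$. They vanish outside the dilates of $K[1,8]$ and $K[4,32]$, respectively. The first part gives $\Phi+e_1=\Phi\circ T'$. For small $\varepsilon$, the mapping $e_2\circ T'^{-1}$ has Lipschitz constant $O(\varepsilon)$ and vanishes outside the dilates of $K[3,33]$. Hence $\Phi+e_2\circ T'^{-1}=\Phi\circ T''$, and we take $T:=T''\circ T'$. □

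## 3 Piecewise affine mappings and their compositions

We deform a piecewise linear mapping into a linear one. Induction on the dimension provides charts away from the origin, and Lemma 2 shows that nothing changes along the deformation.

**Theorem 1.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$ be piecewise linear, and let every matrix in $\partial\Phi(0)$ be surjective. Then for each $A\in\partial\Phi(0)$ there is a bi-Lipschitz homeomorphism $T$ of $\mathbb R^n$ with $T(0)=0$ and $\Phi=A\circ T$. In particular, $\Phi$ is a Lipschitz submersion at $0$.*

*Proof.* The last assertion follows from the first by taking for $\chi$ the orthogonal projection of $T$ onto $\ker A$. We prove the first by induction on $n$, for all $m$ simultaneously. The case $m=0$, which includes $n=0$, is trivial.

We first show that every $\Phi$ satisfying the hypothesis is a Lipschitz submersion at each $x_0\ne0$. Put $b:=\Phi(x_0)$. For small $v$ we have $\Phi(x_0+v)=b+\Phi_1(v)$, where $\Phi_1$ is piecewise linear and $\partial\Phi_1(0)=\partial\Phi(x_0)\subset\partial\Phi(0)$. Every $B\in\partial\Phi_1(0)$ satisfies $Bx_0=b$. Therefore

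$$\Phi_1(tx_0+w)=tb+\Phi_1(w),\qquad t\in\mathbb R,\ w\in x_0^\perp.$$

Let $\pi$ be the orthogonal projection onto $b^\perp$, and let $\Phi_2:x_0^\perp\to b^\perp$ be the restriction of $\pi\Phi_1$. The elements of $\partial\Phi_2(0)$ are restrictions of the mappings $\pi B$. They are surjective because $\pi Bx_0=0$. By induction, $\Phi_2$ has a chart $(\Phi_2,\chi)$ at $0$.

If $b=0$, then $(t,w)\mapsto(\Phi_1(w),\chi(w),t)$ is a chart for $\Phi_1$. If $b\ne0$, the triangular mapping

$$(t,w)\mapsto\big(t+\|b\|^{-2}\langle b,\Phi_1(w)\rangle,\ \Phi_2(w),\ \chi(w)\big)$$

is bi-Lipschitz near $0$ with open image. Its first two components are the coordinates of $\Phi_1(tx_0+w)$ in $\mathbb Rb\oplus b^\perp$. In both cases $\Phi$ has a chart at $x_0$.

Now let $\Phi^\tau:=(1-\tau)\Phi+\tau A$ for $\tau\in[0,1]$. These mappings are piecewise linear, and $\partial\Phi^\tau(0)\subset\partial\Phi(0)$. Hence Lemma 2 applies to each of them. Call $\tau$ and $\tau'$ equivalent if $\Phi^{\tau'}=\Phi^\tau\circ T$ for a bi-Lipschitz homeomorphism $T$ fixing $0$. Since $\Phi^{\tau'}-\Phi^\tau=(\tau'-\tau)(A-\Phi)$, Lemma 2 shows that the equivalence classes are open in $[0,1]$. Thus $0$ and $1$ are equivalent. □

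**Theorem 2.** *Let $X$ be a Banach space and $\varphi(x)=E(x,P(F(x)))$. Here $F:X\to\mathbb R^N$ is strictly differentiable at $\bar x$, $P:\mathbb R^N\to\mathbb R^s$ is piecewise affine, and $E:X\times\mathbb R^s\to\mathbb R^m$ is strictly differentiable at $(\bar x,P(F(\bar x)))$, with partial derivatives $E_x,E_p$. If*

$$E_x+E_pB\nabla F(\bar x)\quad\text{is surjective for every }B\in\partial P(F(\bar x)), \tag{4}$$

*then $\varphi$ is a Lipschitz submersion at $\bar x$.*

*Proof.* After translations we may assume that $\bar x$, $F(0)$, $P(0)$ and $E(0,0)$ all vanish. The statement is local, so we may also assume that $P$ is piecewise linear. Define

$$\Phi(x,u):=\big(E(x,P(u)),\,F(x)-u\big),\qquad \Phi_0(x,u):=\big(E_xx+E_pP(u),\,\nabla F(0)x-u\big).$$

The closed subspace $X_0:=\ker E_x\cap\ker\nabla F(0)$ has a finite dimensional complement $X_1$. On $X_1\times\mathbb R^N$ the mapping $\Phi_0$ is piecewise linear. Its generalized Jacobian at $0$ consists of the mappings

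$$(x,u)\mapsto(E_xx+E_pBu,\ \nabla F(0)x-u),\qquad B\in\partial P(0),$$

and these are surjective by (4). Theorem 1 gives a chart on $X_1\times\mathbb R^N$. Appending the $X_0$-component gives a chart for $\Phi_0$ on $X\times\mathbb R^N$.

By strict differentiability, $\Phi-\Phi_0$ has arbitrarily small Lipschitz constant near $0$. Hence $\Phi$ has a chart $(\Phi,\chi)$. This chart maps the part of $\{u=F(x)\}$ in its domain onto a relatively open subset of $\mathbb R^m\times\{0\}\times W$. Consequently $x\mapsto(\varphi(x),\chi(x,F(x)))$ is a chart for $\varphi$. □

Robinson's normal map [13] gives a sufficient condition for variational inequalities with controls. Let $\Pi_C$ denote the Euclidean projection onto $C$.

**Corollary 1.** *Let $C\subset\mathbb R^m$ be a convex polyhedron and $M(x,v)=g(x,v)+N(v;C)$. Assume that $0\in M(\bar x,\bar v)$ and that $g:X\times\mathbb R^m\to\mathbb R^m$ is strictly differentiable at $(\bar x,\bar v)$. If*

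$$(u,z)\mapsto\nabla_xg(\bar x,\bar v)u+\nabla_vg(\bar x,\bar v)Bz+z-Bz$$

*is surjective for all $B\in\partial\Pi_C(\bar v-g(\bar x,\bar v))$, then $M$ is Lipschitz trivial at $((\bar x,\bar v),0)$.*

*Proof.* Theorem 2 applies to $\varphi(x,z):=g(x,\Pi_Cz)+z-\Pi_Cz$. The mapping $(x,z)\mapsto((x,\Pi_Cz),\varphi(x,z))$ is a local bi-Lipschitz parametrization of $\operatorname{gph}M$, because a point $((x,v),y)$ of the graph determines $z=v+y-g(x,v)$. Compose it with the inverse of a chart for $\varphi$, restricted to a product of balls. □

## 4 Characterizations of triviality and stability for complementarity constraints

Throughout this section $M$ is given by (2). Given $\bar v\in D$, define for $v=(v^h,v^g,(a_i,b_i)_{i=1}^q)$

$$P(v):=\big(v^h,\ (\min\{a_i,b_i\})_{i=1}^q,\ \min_jv^g_j\big),$$

omitting the last component if no inequality is active at $\bar v$. Near $\bar v$ we have $v\in D$ if and only if $P(v)\in D_0$. Here $D_0=\{0\}^{l+q}\times\mathbb R_+$, or $D_0=\{0\}^{l+q}$ if the last component is omitted.

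Let $\bar v=F(\bar x)$. The rows of any $B\in\partial P(\bar v)$ have disjoint supports, and each is a convex combination of unit vectors belonging to zero coordinates of $\bar v$. So for $z\ne0$, one of the vectors $\pm B^Tz$ is a nonzero element of $\Lambda(\bar v)$. Therefore

$$\text{(MFC)}\quad\Longrightarrow\quad B\nabla F(\bar x)\text{ is surjective for all }B\in\partial P(F(\bar x)). \tag{5}$$

The next lemma isolates a simple singularity when (MFC) fails. For a multiplier $\lambda$ put $J:=\{j\mid\lambda^g_j>0\}$ and $I:=\{i\mid\mu_i\nu_i>0\}$. Split $I=I_+\cup I_-$ according to the sign of $\mu_i$.

**Lemma 3.** *If (MFC) fails at $\bar x$, there is a nonzero $\lambda\in\Lambda(F(\bar x))\cap\ker\nabla F(\bar x)^*$ such that there are points $\hat v\in D$ arbitrarily close to $F(\bar x)$ with the following properties, where $\mathcal Z:=\{k\mid\hat v_k=0\}$.*

1. *$\lambda$ is supported in $\mathcal Z$. The inequalities active at $\hat v$ are those in $J$, and the pairs equal to $(0,0)$ are those in $I$.*
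2. *If $I\cup J\ne\emptyset$, every element of $\ker\nabla F(\bar x)^*$ supported in $\mathcal Z$ is a multiple of $\lambda$.*

*Proof.* Choose $\lambda$ with $|I|+|J|$ minimal. Starting from $F(\bar x)$, slightly increase each active inequality coordinate outside $J$. In each pair $(0,0)$ outside $I$, slightly increase one coordinate at which $\lambda$ vanishes. This gives the first property.

If the second property fails, there is a nonzero kernel element $\lambda'$ supported in $\mathcal Z$ that vanishes at one of the coordinates belonging to $I$ or $J$. The segment from $\lambda$ to $\lambda'$ avoids $0$. Its first point at which such a coordinate vanishes belongs to $\Lambda(F(\bar x))$ and contradicts minimality. □

Near $\hat v$ the set $D$ coincides with $\hat v+\hat D$, where $\hat D$ is its tangent cone at $\hat v$. For $d\in\hat D$ with pair components $(a_i,b_i)$, define

$$\theta(d):=(|\mu_i|a_i-|\nu_i|b_i)_{i\in I_-},\qquad \alpha(d):=\sum_{j\in J}\lambda_j^gd^g_j+\sum_{i\in I_+}(\mu_ia_i+\nu_ib_i)\ge0.$$

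The mapping $\theta$ identifies $\mathcal Q^{I_-}$ with $\mathbb R^{I_-}$ in a bi-Lipschitz way, and

$$\langle\lambda,d\rangle=\alpha(d)-\|\theta(d)\|_1,\qquad d\in\hat D. \tag{6}$$

Let $\mathcal S$ be the unit sphere of $\|\cdot\|_1$ in $\mathbb R^{I_-}$. Fix a vector $y_0$ supported in $\mathcal Z$ with $\langle\lambda,y_0\rangle=1$.

**Theorem 3.** *Let $X$ be a Banach space, let $F(\bar x)\in D$, and let $F$ be strictly differentiable at $\bar x$. Then $M$ is Lipschitz trivial at $(\bar x,0)$ if and only if (MFC) holds. In that case, if $X=\mathbb R^n$, the feasible set is near $\bar x$ a Lipschitz manifold of dimension $n-l-q$, possibly with boundary.*

*Proof.* Assume (MFC). By (5) and Theorem 2, $(x,y)\mapsto(y,P(F(x)-y))$ has a chart at $(\bar x,0)$. Shrink it so that its image is a product of open balls $V\times V'\times W'$. The graph of $M$ corresponds to $V\times Z$ with $Z:=(V'\cap D_0)\times W'$. This proves triviality and the last assertion.

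Conversely, let $\Theta$ be a trivialization and suppose that (MFC) fails. Choose $\hat v$ in Lemma 3 so close to $F(\bar x)$ that, with $\hat y:=F(\bar x)-\hat v$, we have $(\bar x,\hat y)=\Theta(\hat y,\hat z)$ for some $\hat z\in Z$. For $c\downarrow0$ put $y_c:=\hat y+cy_0$. Consider points of $\operatorname{gph}M$ satisfying

$$x-\bar x=O(c),\qquad y-y_c=o(c). \tag{7}$$

For such points $d(x,y):=F(x)-y-\hat v$ belongs to $\hat D$, and $\langle\lambda,d(x,y)\rangle=-c+o(c)$. By (6),

$$\theta(d(x,y))\ne0\quad\text{for small }c. \tag{8}$$

The points $\Theta(y_c,\hat z)$ satisfy (7). This is already a contradiction if $I_-=\emptyset$.

Let $I_-\ne\emptyset$. For $\sigma\in\mathcal S$ let $d_\sigma\in\hat D$ be supported on the pairs in $I_-$, with $\theta(d_\sigma)=\sigma$. Then $d_\sigma+y_0\in\lambda^\perp$. By Lemma 3(2) we can write

$$d_\sigma+y_0=\nabla F(\bar x)u_\sigma-w_\sigma,$$

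where $w_\sigma$ vanishes on $\mathcal Z$ and $(u_\sigma,w_\sigma)$ depends linearly on the left-hand side. Put

$$x_\sigma:=\bar x+cu_\sigma,\qquad y_\sigma:=F(x_\sigma)-\hat v-c(d_\sigma+w_\sigma).$$

These points lie in $\operatorname{gph}M$, satisfy (7) uniformly in $\sigma$, and have $\theta(d(x_\sigma,y_\sigma))=c\sigma$. Contract the points $\Theta^{-1}(x_\sigma,y_\sigma)$ along segments to $(y_c,\hat z)$, and apply $\Theta$. Since $\Theta$ is bi-Lipschitz and preserves $y$, the whole homotopy satisfies (7). By (8), the mapping $\sigma\mapsto c\sigma$ is then null-homotopic in $\mathbb R^{I_-}\setminus\{0\}$, which is false. □

For the global result let $X=\mathbb R^n$, let $F$ be $C^1$, and let $\Omega:=F^{-1}(D)$ be nonempty and compact. We call $\Omega$ *topologically stable* if there is a compact neighborhood $K$ of $\Omega$ such that $\tilde\Omega:=K\cap\tilde F^{-1}(D)$ is homeomorphic to $\Omega$ for all $C^1$ mappings $\tilde F$ with

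$$\max_K\big(\|\tilde F-F\|+\|\nabla\tilde F-\nabla F\|\big)$$

sufficiently small.

**Theorem 4.** *In this setting, $\Omega$ is topologically stable if and only if (MFC) holds at every point of $\Omega$. In that case $K$ may be any compact neighborhood of $\Omega$, and the homeomorphisms can be chosen bi-Lipschitz.*

*Proof. Sufficiency.* Let $\Phi(x,u):=F(x)-u$, $\Sigma:=\mathbb R^n\times D$ and $\Gamma:=\{(x,F(x))\mid x\in\Omega\}$. By (5) and Theorem 2, the mapping $(x,u)\mapsto(\Phi(x,u),P(u))$ has a chart at each point of $\Gamma$, with $P$ chosen for that point. These are also charts for $\Phi$. After shrinking, they satisfy the hypothesis of Lemma 1 on an open set $O$ with $\Gamma\subset O\subset\operatorname{int}K\times\mathbb R^N$.

Take a smooth function $\rho$ with values in $[0,1]$ and compact support in $O$, equal to $1$ near $\Gamma$. For $\tilde F$ close to $F$, Lemma 1 applies to $e(x,u):=\rho(x,u)(\tilde F(x)-F(x))$. By compactness, every $(x,u)\in K\times D$ with $\|u-F(x)\|$ small enough has $\rho(x,u)=1$. Hence the zero set of $\Phi+e$ in $\Sigma$ is the graph of $\tilde F$ over $\tilde\Omega$. The homeomorphism $T$ maps it onto $\Gamma$. Both graphs are bi-Lipschitz equivalent to their projections.

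*Necessity.* Let $\Omega$ be stable. For small perturbations, $\tilde\Omega$ avoids the boundary of $K$. Approximate $F$ by a $C^\infty$ mapping and subtract a small generic constant. By Sard's theorem, the gradients of the vanishing components are then linearly independent at every point. Theorem 3 and stability show that $\Omega$ and all nearby sets $\tilde\Omega$ are compact manifolds of dimension $n-l-q$, possibly with boundary.

Suppose that (MFC) fails at $\bar x$, and apply Lemma 3. After a $C^1$-small change we have $F(x)=\hat v+\nabla F(\bar x)(x-\bar x)$ on a ball $U$ around $\bar x$. Shrink $U$ so that the coordinates outside $\mathcal Z$ are positive on it. We discard these coordinates, and write $L$ for the derivative of the remaining ones. If $I\cup J=\emptyset$, the feasible set in $U$ is given by $l+q$ linearly dependent linear equations, so its dimension is too large. Hence $I\cup J\ne\emptyset$, and the range of $L$ is $\lambda^\perp$.

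Let $w$ be the orthogonal projection of $x-\bar x$ onto $\ker L$. Shrinking $U$ and using a cutoff, we can subtract $\|w\|^2y_0$ from $F$ on $U$ by a $C^1$-small change. Then subtract $\delta\rho(x)y_0$, where $\delta\ge0$ is small and $\rho\ge0$ is smooth, with compact support in $U$ and $\rho(\bar x)>0$. Call the resulting feasible set $\Omega_\delta$. Put

$$d:=L(x-\bar x)-(\|w\|^2+\delta\rho(x))y_0.$$

Then $L(x-\bar x)=d-\langle\lambda,d\rangle y_0$, so $x$ is an affine function of $(d,w)$ that does not depend on $\delta$. Let $p$ collect $w$ and the components of $d$ belonging to $J$ and $I_+$. By (6), the part of $\Omega_\delta$ in $U$ is described in the variables $(p,\theta)$ by

$$\|\theta\|_1=\beta(p)+\delta\rho(p,\theta),\qquad\beta(p):=\alpha(d)+\|w\|^2. \tag{9}$$

Here $p$ ranges over a cone, and $\beta(p)>0$ for $p\ne0$.

Let $\delta>0$. If $I_-=\emptyset$, then $\Omega_0$ is the union of $\Omega_\delta$ and one additional isolated point. The two sets have different finite numbers of components, contradicting stability.

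Otherwise, for small $\delta$, the equation $t=\beta(p)+\delta\rho(p,t\sigma)$ has a unique solution $t\ge0$ for each $p$ and $\sigma\in\mathcal S$, by the contraction principle. This solution is positive and continuous in $(p,\sigma)$. The mapping $(p,t\sigma)\mapsto(p,\beta(p)\sigma)$ moves only points in the support of $\rho$, and moves them by $O(\delta)$. Extended by the identity, it is a continuous surjection $\Omega_\delta\to\Omega_0$ that collapses the sphere $\{p=0\}$ to a point and identifies no other points. Scaling $p$ shows that this sphere is a deformation retract of a neighborhood. The Euler characteristics therefore satisfy

$$\operatorname{Eu}(\Omega_0)=\operatorname{Eu}(\Omega_\delta)-\operatorname{Eu}(\mathcal S)+1.$$

Since $\operatorname{Eu}(\mathcal S)\in\{0,2\}$, they differ. This again contradicts stability. □

The critical point theory of [10] assumes linear independence of the active gradients. Theorem 4 gives the following statement about lower level sets under (MFC) alone.

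**Corollary 2.** *Let $f:\mathbb R^n\to\mathbb R$ and $F$ be $C^1$, put $\Omega^t:=\{x\mid F(x)\in D,\ f(x)\le t\}$, and let $a<b$. Assume that $\Omega^b$ is compact and that (MFC) holds on it. If no feasible $x$ with $a\le f(x)\le b$ satisfies $\nabla f(x)\in\nabla F(x)^*\Lambda(F(x))$, then $\Omega^a$ and $\Omega^b$ are bi-Lipschitz homeomorphic.*

*Proof.* For $t\in[a,b]$, the system with the additional constraint $t-f(x)\ge0$ satisfies (MFC) at all its feasible points. By compactness, $\Omega^{t'}$ lies in any given neighborhood of $\Omega^t$ for $t'\in[a,b]$ near $t$; in particular it is empty if $\Omega^t$ is. By Theorem 4, the bi-Lipschitz type of $\Omega^t$ is locally constant on $[a,b]$. □

For $l=r=0$ and $X=\mathbb R^n$, (MFC) says that all matrices $B\nabla F(\bar x)$ in (5) are surjective. Condition (SMFC) of [9] requires them to be invertible on one common $q$-dimensional subspace. The next example shows that Theorem 3 cannot be obtained by finding such a subspace. It is built on a standard sign pattern of full rank, see [3].

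**Proposition 1.** *There is a system of nine linear complementarity constraints in $\mathbb R^{10}$ that satisfies (MFC) but not (SMFC) at the origin.*

*Proof.* Let

$$s_1=(1,1,-1,-1),\qquad s_2=(1,-1,1,-1),\qquad s_3=(1,-1,-1,1),$$

and put $\ell_{ij}(x):=4s_{ij}x_j+\langle s_i,x\rangle$ for $x\in\mathbb R^4$. For each $i$, split $\{1,2,3,4\}$ into two pairs $\{a,b\}$ and $\{c,d\}$, on each of which $s_i$ takes both signs. With additional variables $u,v\in\mathbb R^3$, impose for $i=1,2,3$

$$(\ell_{ia}(x)-u_i,\ \ell_{ib}(x)-u_i)\in\mathcal Q,\quad(\ell_{ic}(x)-v_i,\ \ell_{id}(x)-v_i)\in\mathcal Q,\quad(u_i,v_i)\in\mathcal Q.$$

The matrices in (5) form a family $A(t)$, $t\in[0,1]^9$, with one convex weight for each constraint. Eliminating $u,v$ from $A(t)(x,u,v)=0$ leaves $A'x=0$, where the $i$-th row of $A'$ has strictly the signs of $s_i$. Every vector in $\{\pm1\}^3$ is, up to sign, a column of $(s_{ij})$. Hence $z^TA'\ne0$ for $z\ne0$. Thus $\ker A(t)$ is a line, $A(t)$ is surjective, and (MFC) holds.

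In a nonzero kernel vector, $x\ne0$ has at least three positive or at least three negative coordinates. Otherwise its signs would agree weakly with some $\pm s_i$, giving $(A'x)_i\ne0$. Orient each kernel by requiring at least three positive coordinates of $x$. This orientation is continuous in $t$. If (SMFC) held, a linear functional would be nonzero on every kernel line. Since $[0,1]^9$ is connected, it would have one sign on all positively oriented kernel vectors.

Let $x^j:=(1,1,1,1)-4e_j$ for $j=1,\dots,4$. At $x^j$, the forms $\ell_{ik}$ take the values $-16s_{ij}$ and $-8s_{ij}$ on the pair containing $j$, and the values $0$ and $-8s_{ij}$ on the other pair. Of the variables $u_i,v_i$, set the one belonging to the pair containing $j$ equal to $-8s_{ij}$, and the other equal to $0$. One member of each of the nine constraints then vanishes. So the resulting vector $k^j$ is a positively oriented kernel vector of some $A(t)$. However, $k^1+k^2+k^3+k^4=0$, a contradiction. □

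## 5 General Lipschitz mappings

The piecewise structure in Section 3 cannot be dropped.

**Theorem 5.**

1. *For all $n>m\ge2$ there is a Lipschitz mapping $\varphi:\mathbb R^n\to\mathbb R^m$ with $\varphi(0)=0$, satisfying (3) at every point, whose zero set has infinite $\mathcal H^{n-m}$-measure in every neighborhood of $0$. In particular, $\varphi$ is not a Lipschitz submersion at $0$.*
2. *For all $n>m\ge3$ there is a Lipschitz mapping $\varphi:\mathbb R^n\to\mathbb R^m$ with $\varphi(0)=0$, satisfying (3) at every point, that has no Lipschitz right inverse on any neighborhood of $0\in\mathbb R^m$.*

The construction uses rank-one oscillations, as in convex integration [11]. Between two oscillations we change the derivative near a segment of zeros while keeping that segment fixed. This allows the zero set to lengthen indefinitely while the derivatives stay in a fixed compact convex set of surjective matrices.

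Identify $\mathbb R^2$ with $\mathbb C$, let $\omega:=e^{2\pi i/3}$, and read indices modulo $3$. The open sectors

$$S_j:=\{z\ne0\mid|\arg(z\omega^{-j})|<\pi/3\},\qquad j=1,2,3,$$

are convex and disjoint. Let $\mathcal O$ be the open convex set of real linear mappings $A:\mathbb R^3\to\mathbb C$ with $Ae_j\in S_j$ for all $j$. A line through $0$ meets at most two sectors, so each $A\in\mathcal O$ is surjective. Writing $\operatorname{med}x$ for the median of the coordinates of $x$, we also have

$$A\in\mathcal O,\quad Ax=0,\quad\operatorname{med}x=0\quad\Longrightarrow\quad x=0. \tag{10}$$

Indeed, a nonzero such $x$ would make a column of $A$ vanish, or put two columns on the same ray.

Let $A_0:=(\omega,\omega^2,1)\in\mathcal O$. Its kernel is spanned by $\mathbf 1:=(1,1,1)$. Put $d^1:=\mathbf 1$ and $d^{j+1}:=d^j+e_j$ for $j=1,2,3$, so that $d^4=2d^1$; these superscripts are not reduced modulo $3$. For $d=d^j$ and small $\eta>0$ define

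$$B_je_j:=\frac{\eta\,\omega^j}{d_j},\qquad B_je_{j+1}:=\frac{(i-\eta)\omega^j}{d_{j+1}},\qquad B_je_{j+2}:=\frac{-i\,\omega^j}{d_{j+2}},\qquad\ell_j(x):=\frac{x_{j+1}}{d_{j+1}}.$$

Then $B_jd^j=0$, $\ell_j(d^j)=1$ and $\ell_j(e_j)=0$. Since $i\omega^j\in S_{j+1}$ and $-i\omega^j\in S_{j+2}$, we can fix $\eta$ so that

$$B_j-\sigma(B_je_j)\ell_j\in\mathcal O\qquad\text{for all }\sigma\in[-9,1],\ j=1,2,3. \tag{11}$$

Choose a bounded open convex set $\mathcal U$ that contains $A_0$ and all mappings (11), with $\overline{\mathcal U}\subset\mathcal O$. Call a Lipschitz mapping $f:\mathbb R^3\to\mathbb C$ *admissible* if $\nabla f\in\mathcal U$ almost everywhere. Mollification shows that then $\nabla f\in\overline{\mathcal U}$ at every point of differentiability, and that $f(x)-f(x')\in\overline{\mathcal U}(x-x')$ for all $x,x'$. In particular, $f$ satisfies (3) everywhere.

A closed nondegenerate segment is *flat* for $f$ if $f$ vanishes on it and is affine on a neighborhood of it.

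**Lemma 4.** *Let $f$ be admissible, let $j\in\{1,2,3\}$, and let $p+[0,T]d^j$ be flat for $f$. Then $f$ can be changed on a compact subset of any given open neighborhood of this segment so that the new mapping is admissible and has, in that neighborhood, finitely many disjoint flat segments $p_k+[0,T_k]d^{j+1}$ with $\sum_kT_k\ge\frac56T$.*

*Proof.* Let $p=0$. Near the segment, $f(x)=Ax$ with $A\in\mathcal U$ and $Ad^j=0$. Take a smooth cutoff $\zeta$ with values in $[0,1]$, supported in this region and equal to $1$ near the segment. Let $r(x)$ be the distance to the line $\mathbb Rd^j$. Let $\beta(r)$ equal $1$ for $r\le\varepsilon^2$, vanish for $r\ge\varepsilon$, and be affine in $\log r$ in between. Add to $f$ the mapping

$$\zeta(x)\beta(r(x))(B_j-A)x.$$

We have $|(B_j-A)x|=O(r(x))$ and $|r\beta'(r)|\le1/|\log\varepsilon|$. So on the support of $\zeta$, the new derivative is within $O(1/|\log\varepsilon|)$ of the compact segment $[A,B_j]\subset\mathcal U$. For small $\varepsilon$ the result is admissible, and it equals $B_jx$ near the flat segment.

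Now take a second cutoff $\tilde\zeta$, supported where the mapping equals $B_jx$ and equal to $1$ near the segment. Let $\psi$ be a continuous sawtooth function with period $T/\nu$ and $\psi(0)=0$. It has slope $1$ on the first nine tenths of each period and slope $-9$ on the last tenth. Subtract

$$\tilde\zeta(x)\psi(\ell_j(x))B_je_j.$$

On the support of $\tilde\zeta$, the new derivative is within $O(1/\nu)$ of the mappings (11). Thus admissibility is preserved for large $\nu\in\mathbb N$.

For large $\nu$, the curve $td^j+\psi(t)e_j$, $t\in[0,T]$, lies in the interior of $\{\tilde\zeta=1\}$, and the new mapping vanishes on it. On the rising intervals of $\psi$ its velocity is $d^{j+1}$. These intervals have total length $\frac9{10}T$. Shortening them slightly gives the required flat segments. □

**Lemma 5.** *For every $L>0$ there is a mapping $w_L$ with compact support in the open unit ball such that $A_0+w_L$ is admissible and its zero set in that ball has $\mathcal H^1$-measure at least $L$. Moreover, put*

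$$W_L(x):=\sum_{k\in\mathbb Z}w_L(x-10k\mathbf 1),\qquad\mu(x):=\tfrac13(x_1+x_2+x_3).$$

*Then every path of length $\ell$ from $p$ to $p'$ in the zero set of $A_0+W_L$ satisfies*

$$|\mu(p'-p)|\le10\,\ell/L+20. \tag{12}$$

*Proof.* Start with $A_0$ and a segment of $\mathbb R\mathbf 1$ inside the ball. Apply Lemma 4 for $j=1,2,3$, treating disjoint segments in disjoint neighborhoods. Since $d^4=2d^1$, we again obtain flat segments parallel to $\mathbf 1$. Their total length has grown by a factor of at least $2(5/6)^3>1$. Finitely many repetitions give $w_L$.

The mapping $A_0+W_L$ is admissible, and its zeros lie within distance $1$ of $\mathbb R\mathbf 1$. We may assume $\mu(p)\le\mu(p')$. Let $\mu(p)+2<10k<\mu(p')-2$, and let $x$ be any zero in the unit ball around $10k\mathbf 1$. Then $\operatorname{med}(p-x)<0<\operatorname{med}(p'-x)$. So some point $x'$ of the path has $\operatorname{med}(x'-x)=0$. Since $0\in\overline{\mathcal U}(x'-x)$, property (10) gives $x'=x$. Thus the path contains all zeros in this ball. There are at least $\mu(p'-p)/10-2$ such balls, and (12) follows. □

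The mappings $w_L$ and $W_L$ are bounded by $\gamma:=\operatorname{diam}\mathcal U$ and are $\gamma$-Lipschitz, independently of $L$.

*Proof of Theorem 5.* 1. Choose disjoint closed balls that do not contain $0$, with centers $p_k\in\mathbb R\mathbf 1$ and radii $r_k$ both tending to $0$. The mapping

$$f(x):=A_0x+\sum_kr_k\,w_{1/r_k}\big((x-p_k)/r_k\big)$$

is admissible. Its zero set contains disjoint segments of total length at least $1$ in each ball. Put $\varphi(x,y,z):=(f(x),y)$ with $y\in\mathbb R^{m-2}$ and $z\in\mathbb R^{n-m-1}$. Then (3) holds everywhere, and the zero set has infinite $\mathcal H^{n-m}$-measure in every neighborhood of $0$. A chart would make this set locally bi-Lipschitz equivalent to a ball in $\mathbb R^{n-m}$, which is impossible.

2\. For $k\ge1$ put $a_k:=2^{-k}e_3$, $y_k:=A_0a_k=2^{-k}$ and $r_k:=c\,2^{-k}$. Here $0<c\le\frac1{10}$ and $c(\|A_0\|+\gamma)<\frac12$. The tubes of radius $r_k$ around the lines $a_k+\mathbb R\mathbf 1$ are disjoint and do not contain $0$. Define

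$$f(x,t):=A_0x+\sum_{k\ge1}r_kW_k\!\left(\frac{x-a_k-(-1)^kt\mathbf 1}{r_k}\right),\qquad\varphi(x,t):=(f(x,t),t).$$

Thus the perturbations in consecutive tubes move in opposite directions as $t$ increases. The summands have disjoint supports and a common Lipschitz constant, so $\varphi:\mathbb R^4\to\mathbb R^3$ is Lipschitz. Almost everywhere its derivative has the form

$$\begin{pmatrix}A&b\\0&1\end{pmatrix},\qquad A\in\overline{\mathcal U},\quad|b|\le2\gamma.$$

These matrices form a compact convex set of surjections. Hence (3) holds everywhere.

In the $k$-th tube we have $|f(x,t)-y_k|\le(\|A_0\|+\gamma)r_k<2^{-k-1}$, and outside the tubes $f(x,t)=A_0x$. So all solutions of $f(x,t)=y_k$ lie in the $k$-th tube. They are exactly the points $x$ for which $(x-a_k-(-1)^kt\mathbf 1)/r_k$ is a zero of $A_0+W_k$.

Suppose that $(y,t)\mapsto(\xi(y,t),t)$ is a right inverse of $\varphi$ near $0$ and that $\xi$ is $\kappa$-Lipschitz. Fix a small $T>0$. For large $k$, the path

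$$t\mapsto\big(\xi(y_k,t)-a_k-(-1)^kt\mathbf 1\big)/r_k,\qquad t\in[0,T],$$

lies in the zero set of $A_0+W_k$ and has length at most $(\kappa+2)T/r_k$. By (12),

$$\big|\mu\big(\xi(y_k,T)-\xi(y_k,0)\big)-(-1)^kT\big|\le\frac{10(\kappa+2)T}{k}+20r_k.$$

Let $k\to\infty$, first through even and then through odd numbers. We find that $\mu(\xi(0,T)-\xi(0,0))$ equals both $T$ and $-T$, a contradiction.

For general $n>m\ge3$ use $(x,t,y,z)\mapsto(f(x,t),t,y)$ with $y\in\mathbb R^{m-3}$ and $z\in\mathbb R^{n-m-1}$. A Lipschitz right inverse of this mapping would restrict to one of $\varphi$. □
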